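\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}

\title{Voronovskaya Expansions Beyond All Orders:\\ Order-Uniform Remainders and Optimal Truncation for Neural Kantorovich Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the size of the remainder in the Voronovskaya expansion of the Kantorovich operators activated by the symmetrized and perturbed hyperbolic tangent, at all orders simultaneously. Santos and Sales stated the bound $o(n^{-\beta(N-\varepsilon)})$ at a fixed order $N$. Our main theorem shows that the $L_p$ norm of the remainder is equivalent to $(2\lambda n)^{-N}\omega(f^{(N)},1/n)_p$, with constants independent of $N$, $n$, $p$ and $f$. It also identifies the remainder with an explicit nonlocal integral, up to a relative error $\mathcal O(\eta^N)$ with the best possible $\eta<1$. A pointwise expansion holds for Caputo derivatives. The order can therefore grow with $n$. For functions bounded by one in a strip of half-width $\rho$, the optimally truncated expansion has worst-case error asymptotic to $2\gamma e^{-2\lambda\rho n}$, with $\gamma$ explicit. We obtain exact asymptotics for Gevrey classes as well. For $1\le p<\infty$, the complete expansion converges to the operator in $L_p$ precisely for entire functions of exponential type at most $2\lambda n$.
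\end{abstract}

\tableofcontents

\section{Introduction}

Neural network operators approximate a function by combining its samples with translates of one activation function. Their quantitative theory goes back to \cite{An97}. We consider the perturbed hyperbolic tangent of \cite{An23,An24},
\begin{equation}
g_{q,\lambda}(x)=\frac{e^{\lambda x}-qe^{-\lambda x}}{e^{\lambda x}+qe^{-\lambda x}},\qquad q,\lambda>0,
\end{equation}
the densities $M_{q,\lambda}(x)=\frac14[g_{q,\lambda}(x+1)-g_{q,\lambda}(x-1)]$ and $\Phi=\frac12(M_{q,\lambda}+M_{1/q,\lambda})$, and the Kantorovich operator
\begin{equation}
C_n(f,x)=\sum_{k\in\Z}\Big(n\int_{k/n}^{(k+1)/n}f(t)\,dt\Big)\Phi(nx-k).
\end{equation}
The remainder of its Voronovskaya expansion of order $N\ge0$ is
\begin{equation}
R_{n,N}f(x)=C_n(f,x)-f(x)-\sum_{j=1}^N\frac{f^{(j)}(x)}{j!}\,C_n\big((\cdot-x)^j\big)(x).
\end{equation}

Fractional Voronovskaya expansions for neural network operators were developed by Anastassiou \cite{An12}. Our starting point is the work of Santos and Sales \cite[Theorems 3.2 and 7.1]{SS}; see also \cite{Sa}. For fixed $N$ and bounded continuous $f^{(N)}$, they state the expansion with a remainder $o(n^{-\beta(N-\varepsilon)})$, where $0<\beta<1$ and $\varepsilon>0$.

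More is known at a fixed order. The Taylor remainder estimates of Gonska, Pi\c tul and Ra\c sa \cite{GPR} and the method of Bardaro and Mantellini \cite{BM} give $\mathcal O(n^{-N}\omega(f^{(N)},1/n))$, and we claim no novelty for this bound. Related expansions appear in \cite{CV20,He,Vo}. For the error itself, which is the case $N=0$, inverse theorems for sampling operators are proved in \cite{CV18,AD}. Kolomoitsev \cite{Ko} obtains strong converse inequalities with a single value of $n$ for classes of Kantorovich operators. For complex Bernstein polynomials, Gal \cite{Gal} finds exact orders of Voronovskaya remainders, with constants depending on the function and the order.

To our knowledge, these works leave three questions open for $C_n$:
\begin{itemize}
\item \textbf{Dependence on the Order:} What is the size of $R_{n,N}f$ as a function of $f$, $n$ and $N$ together?
\item \textbf{Form of the Remainder:} Is there an explicit nonlocal term that accounts for it? The integral proposed in \cite{SS} does not (Remark \ref{rem:source}).
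\item \textbf{Attainable Accuracy:} When does the complete expansion converge, and how accurate is its best truncation otherwise?
\end{itemize}

We answer them as follows:
\begin{itemize}
\item $\|R_{n,N}f\|_p\asymp(2\lambda n)^{-N}\omega(f^{(N)},1/n)_p$ for every $N\ge0$, $n\ge1$ and $1\le p\le\infty$, with constants depending only on $q$ and $\lambda$ (Theorem \ref{thm:main}).
\item An exponentially weighted integral of increments of $f^{(N)}$ equals $R_{n,N}f$ up to a relative error $\mathcal O(\eta^N)$. The value $\eta=\max\{1/2,\lambda/\sqrt{\lambda^2+\pi^2}\}$ is optimal (Theorem \ref{thm:main}). Theorem \ref{thm:frac} gives the corresponding Caputo term.
\item The frequency threshold for convergence is $2\lambda n$ (Theorem \ref{thm:series}). On Gevrey and analytic classes we find the error of the best truncation, including its leading constant (Theorems \ref{thm:trunc} and \ref{thm:strip}).
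\end{itemize}

Several ideas in the proofs are classical. Truncating at the least term and then approximating the remainder is standard in exponential asymptotics \cite{Di,BH}. Section \ref{sec:fixed} adapts the translation argument associated with the Choquet--Deny theorem \cite{CD}, the compactness argument of limit operator theory \cite{Li}, and the exponential weights of Combes and Thomas \cite{CT}. The exact constants use Roe's characterization of the sine function \cite{Roe}.

\section{Mathematical Foundations of the Kantorovich Kernel}

Fix $q,\lambda>0$. Throughout the paper,
\begin{gather}
\mu=2\lambda,\qquad \sigma=2\lambda n,\qquad \tau=e^{-\mu},\qquad A=\frac{q+q^{-1}}2\sinh\mu,\\
\kappa=\frac{A(e^\mu-1)}{\mu^2},\qquad \eta=\max\Big\{\frac12,\frac{\mu}{|\mu+2\pi i|}\Big\}<1.
\end{gather}
The letters $c,C$ denote positive constants that depend \emph{only on $q$ and $\lambda$} and may change from line to line. The functions to be approximated are real-valued on $\R$.

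\begin{definition}[Function Spaces]
A measurable function $\varphi$ is \textbf{tempered} if $\int_\R|\varphi(t)|(1+|t|)^{-a}dt<\infty$ for some $a$. Let $\W^0$ be the space of tempered functions. For $N\ge1$, let $\W^N$ consist of the $f\in C^{N-1}(\R)$ such that $f^{(N-1)}$ is locally absolutely continuous and $f^{(N)}$ is tempered. We put
\[
\omega(\varphi,t)_p=\sup_{|s|\le t}\|\varphi(\cdot+s)-\varphi\|_p\in[0,\infty].
\]
\end{definition}

\begin{definition}[Admissible Kernel]
A jointly measurable function $K_x(u)$ on $\R^2$ is \textbf{admissible} if:
\begin{enumerate}
\item[(K1)] $K_{x+1}=K_x$, and $x\mapsto K_x$ is continuous from $\R$ to $L_1(\R)$;
\item[(K2)] $0<K_x(u)\le Be^{-\mu|u|}$ for some constant $B$;
\item[(K3)] $b_j(x):=\frac1{j!}\int_\R u^jK_x(u)\,du>0$ for all $j\ge0$ and $x\in\R$.
\end{enumerate}
\end{definition}

\begin{lemma}[Tails and Positivity of Moments]\label{lem:K}
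The density $\Phi$ is positive and even, and
\begin{equation}\label{eq:tail}
|\Phi(y)-Ae^{-\mu y}|\le Ce^{-2\mu y}\qquad(y\ge-1).
\end{equation}
The \textbf{Kantorovich kernel} $K_x(u)=\Phi(x-\lfloor x+u\rfloor)$ is admissible. It satisfies $b_0=1$, $K_x(u)\ge ce^{-\mu|u|}$, and
\begin{equation}\label{eq:rep}
C_n(f,x)=\int_\R f(x+u/n)K_{nx}(u)\,du\qquad(f\in\W^0).
\end{equation}
\end{lemma}

\begin{proof}
We have $g_{q,\lambda}(y)=\tanh\lambda(y-y_0)$ with $y_0=(\log q)/\mu$. Hence
\begin{equation}\label{eq:psi}
\Phi(y)=\frac12\int_{y-1}^{y+1}\psi(z)\,dz,\qquad
\psi(z)=\frac\lambda4\big[\operatorname{sech}^2\lambda(z-y_0)+\operatorname{sech}^2\lambda(z+y_0)\big].
\end{equation}
Here $\psi$ is a positive even probability density, so $\Phi$ is positive and even. The expansion $g_{q,\lambda}(y)=1-2qe^{-\mu y}+\mathcal O(e^{-2\mu y})$ at $+\infty$ gives \eqref{eq:tail}. In particular $ce^{-\mu|y|}\le\Phi(y)\le Ce^{-\mu|y|}$, which yields both bounds on $K_x$. Periodicity is clear, and continuity in $L_1$ follows by dominated convergence. A change of variable gives \eqref{eq:rep}.

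By \eqref{eq:psi}, $\Phi(x-k)=\frac12\int\psi(z)\mathbf 1_{\{|x+z-k|<1\}}dz$. Let $x+z\notin\Z$ and put $\zeta=\lfloor x+z\rfloor+1-x$. Then $|x+z-\lfloor x+u\rfloor|<1$ holds exactly for $u\in[\zeta-1,\zeta+1)$. Therefore
\[
\int_\R u^jK_x(u)\,du=\frac12\int_\R\psi(z)\int_{-1}^1(\zeta+v)^j\,dv\,dz.
\]
This equals $1$ for $j=0$ and is positive for even $j$. For odd $j$, since $\zeta>z$, it is strictly larger than $\frac12\int\psi(z)\int_{-1}^1(z+v)^jdv\,dz$, which vanishes by symmetry.
\end{proof}

\begin{definition}[Peano Kernels]
For an admissible kernel put $P_{0,x}=K_x$ and
\[
P_{j+1,x}(s)=\int_s^\infty P_{j,x}(u)\,du\quad(s\ge0),\qquad
P_{j+1,x}(s)=-\int_{-\infty}^sP_{j,x}(u)\,du\quad(s<0).
\]
For tempered $\varphi$ put
\[
T_j\varphi(x)=\int_\R[\varphi(x+s)-\varphi(x)]P_{j,x}(s)\,ds.
\]
\end{definition}

\begin{lemma}[Representation of the Remainder]\label{lem:P}
For an admissible kernel, each $P_j$ satisfies \textup{(K1)}, $P_j>0$ for even $j$, and
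\begin{equation}\label{eq:P}
|P_{j,x}(s)|\le B\mu^{-j}e^{-\mu|s|},\qquad \int_\R\frac{s^l}{l!}P_{j,x}(s)\,ds=b_{j+l}(x).
\end{equation}
For $w\in\W^1$,
\begin{equation}\label{eq:parts}
T_jw(x)=\int_\R w'(x+s)P_{j+1,x}(s)\,ds=T_{j+1}w'(x)+b_{j+1}(x)w'(x).
\end{equation}
For the Kantorovich kernel and $f\in\W^N$,
\begin{equation}\label{eq:R}
R_{n,N}f(x)=n^{-N}\int_\R\big[f^{(N)}(x+s/n)-f^{(N)}(x)\big]P_{N,nx}(s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
The size and the sign of $P_j$ follow by induction. So does (K1), by dominated convergence and the bound $|P_{j+1,x}(s)-P_{j+1,y}(s)|\le\|P_{j,x}-P_{j,y}\|_1$. For $\phi\in\W^1$, Fubini's theorem gives
\[
\int_\R[\phi(s)-\phi(0)]P_{j,x}(s)\,ds=\int_\R\phi'(s)P_{j+1,x}(s)\,ds.
\]
Monomials $\phi$ give the moment identity, and $\phi=w(x+\cdot)$ gives \eqref{eq:parts}. Since $R_{1,0}f=T_0f$, iteration of \eqref{eq:parts} yields $R_{1,N}f=T_Nf^{(N)}$. Applying this to $f(\cdot/n)$ at the point $nx$ proves \eqref{eq:R}.
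\end{proof}

\begin{definition}[Limit Kernel and Nonlocal Term]
Let $K^\infty(u)=\kappa\mu e^{-\mu u}$ for $u\ge0$ and $K^\infty(u)=\tau\kappa\mu e^{\mu u}$ for $u<0$. For $f\in\W^N$ define
\begin{equation}\label{eq:I}
\begin{aligned}
I_{n,N}f(x)=\frac{\kappa}{\sigma^N}\int_0^\infty e^{-s}\Big\{&f^{(N)}\Big(x+\frac s\sigma\Big)-f^{(N)}(x)\\
&+(-1)^N\tau\Big[f^{(N)}\Big(x-\frac s\sigma\Big)-f^{(N)}(x)\Big]\Big\}\,ds.
\end{aligned}
\end{equation}
\end{definition}

We mark the objects attached to $K^\infty$ by a superscript $\infty$. Direct integration gives, for $s>0$,
\begin{equation}\label{eq:inf}
\begin{gathered}
b_j^\infty=\kappa\mu^{-j}\big(1+(-1)^j\tau\big),\qquad P_j^\infty(\pm s)=(\pm1)^j\mu^{-j}K^\infty(\pm s),\\
I_{1,N}f=T_N^\infty f^{(N)}.
\end{gathered}
\end{equation}
Since $\tau<1$, the kernel $K^\infty$ is admissible.

\section{Main Results}

\subsection{Kernels of High Order}

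For the Kantorovich kernel and $s>0$, put $Q^\pm_{0,x}(s)=K_x(\pm s)$ and
\[
Q^\pm_{\alpha,x}(s)=\frac1{\Gamma(\alpha)}\int_s^\infty(u-s)^{\alpha-1}K_x(\pm u)\,du\qquad(\alpha>0).
\]
Then $P_{N,x}(\pm s)=(\pm1)^NQ^\pm_{N,x}(s)$. Repeated integration damps the oscillation caused by the sampling grid, as the next theorem shows.

\begin{theorem}[Limit of the Peano Kernels]\label{thm:kernel}
For all real $\alpha\ge0$, $x\in\R$ and $s>0$,
\begin{equation}
\big|\mu^\alpha Q^\pm_{\alpha,x}(s)-K^\infty(\pm s)\big|\le C\eta^\alpha e^{-\mu s}.
\end{equation}
\end{theorem}

\begin{proof}
We use the identity
\begin{equation}\label{eq:exp}
\frac1{\Gamma(\alpha)}\int_s^\infty(u-s)^{\alpha-1}e^{-zu}\,du=z^{-\alpha}e^{-zs}\qquad(\alpha>0,\ \operatorname{Re}z>0).
\end{equation}

\textbf{Case 1: $0\le\alpha\le1$.} By (K2) and \eqref{eq:exp}, both terms on the left are at most $Ce^{-\mu s}$. This suffices because $\eta^\alpha\ge1/2$.

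\textbf{Case 2: $\alpha>1$.} Let $\{\cdot\}$ denote the fractional part. For $u>0$, evenness and \eqref{eq:tail} give
\[
K_x(\pm u)=\Phi\big(u\mp\{x\pm u\}\big)=Ae^{-\mu u}e^{\pm\mu\{x\pm u\}}+\mathcal O(e^{-2\mu u}),
\]
uniformly in $x$. By \eqref{eq:exp}, the last term contributes at most $C2^{-\alpha}e^{-2\mu s}$ to $\mu^\alpha Q^\pm_{\alpha,x}(s)$.

Expand the $1$-periodic function $u\mapsto e^{\pm\mu\{x\pm u\}}$ as $\sum_ka_k^\pm e^{2\pi iku}$. Then
\[
a_0^+=\frac{e^\mu-1}\mu,\qquad a_0^-=\frac{1-e^{-\mu}}\mu,\qquad\sum_k|a_k^\pm|^2\le e^{2\mu}.
\]
The series converges in $L_2$ over a period, and the suprema of $(u-s)^{\alpha-1}e^{-\mu u}$ over consecutive unit intervals are summable. We may therefore integrate term by term. The contribution of the first term of $K_x(\pm u)$ is
\[
Ae^{-\mu s}\sum_{k\in\Z}a_k^\pm\Big(\frac\mu{\mu-2\pi ik}\Big)^\alpha e^{2\pi iks}.
\]
The summand $k=0$ gives $K^\infty(\pm s)$. For the other summands, the Cauchy--Schwarz inequality gives
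\[
\sum_{k\ne0}|a_k^\pm|\,\Big|\frac\mu{\mu-2\pi ik}\Big|^\alpha\le\eta^{\alpha-1}\sum_{k\ne0}\frac{\mu|a_k^\pm|}{2\pi|k|}\le C\eta^\alpha.\qedhere
\]
\end{proof}

\subsection{Kernels of Fixed Order}\label{sec:fixed}

In this subsection $K$ is any admissible kernel and $N\ge0$ is fixed. The results will be applied to $K^\infty$ and to finitely many orders of the Kantorovich kernel.

\begin{lemma}[Liouville Property]\label{lem:L}
If $\varphi$ is uniformly continuous and $T_N\varphi\equiv0$, then $\varphi$ is constant.
\end{lemma}

\begin{proof}
Put $r=1$ for even $N$ and $r=2$ for odd $N$. On the space $V$ of functions $v\in C^{r-1}(\R)$ with $v^{(r-1)}$ uniformly continuous, define $Lv=T_Nv^{(r-1)}$. By Lemma \ref{lem:P},
\[
Lv(x)=\begin{cases}
\int_\R[v(x+s)-v(x)]P_{N,x}(s)\,ds,&N\text{ even},\\[2pt]
\int_\R[v(x+s)-v(x)-sv'(x)]P_{N-1,x}(s)\,ds,&N\text{ odd}.
\end{cases}
\]
The kernel is strictly positive in both cases. Thus $L$ has the following properties.
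\begin{enumerate}
\item[(a)] It commutes with integer translations and annihilates polynomials of degree less than $r$. Moreover, $L(x^r/r!)=b_{N+1}>0$.
\item[(b)] If $v\in V$ has a global maximum at $x$, then $Lv(x)\le0$, with equality only if $v$ is constant.
\end{enumerate}
Write $\Delta v=v(\cdot+1)-v$.

\textbf{Step 1: Constant differences.} Suppose that $v\in V$, $Lv=0$ and $\Delta^rv$ is a constant $S$. We claim that $S=0$ and that $v$ is a polynomial of degree less than $r$.

First, $v=Sx^r/r!+\ell+v_0$, where $\ell$ is a polynomial of degree less than $r$ and $v_0$ is $1$-periodic. This is immediate for $r=1$. For $r=2$, the function $\Delta v-Sx$ is periodic and is annihilated by $L$. It is constant by (b), and the decomposition follows.

Now $Lv_0=-Sb_{N+1}$. Applying (b) to $v_0$ and to $-v_0$ gives $S\ge0$ and $S\le0$. So $Lv_0=0$, and $v_0$ is constant by (b).

\textbf{Step 2: The general case.} Choose $w\in V$ with $w^{(r-1)}=\varphi$, and let $d=\Delta^rw$. Thus $d=\Delta\varphi$ if $r=1$, and $d(x)=\int_x^{x+1}\Delta\varphi$ if $r=2$. In both cases $d$ is bounded. Let $S=\sup d$. Choose $l_k\in\Z$ and $t_k\in[0,1]$ with $d(l_k+t_k)\to S$ and $t_k\to t$.

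The functions $\varphi(\cdot+l_k)-\varphi(l_k)$ have a common modulus of continuity and are bounded by $(1+|x|)\omega(\varphi,1)_\infty$. A subsequence converges locally uniformly to a uniformly continuous $\varphi_*$, and $T_N\varphi_*=0$ by dominated convergence. Choose $w_*\in V$ with $w_*^{(r-1)}=\varphi_*$. Along the subsequence, $d(\cdot+l_k)\to d_*:=\Delta^rw_*$ locally uniformly. Hence $d_*\le S=d_*(t)$, while $Ld_*=0$ by (a). Property (b) gives $d_*\equiv S$, and Step 1 applied to $w_*$ gives $S=0$.

The same argument for $-\varphi$ gives $\inf d=0$. So $\Delta^rw=0$, and Step 1 applied to $w$ shows that $\varphi$ is constant.
\end{proof}

\begin{theorem}[Lower Bound at a Fixed Order]\label{thm:fixed}
There is a constant $B_*=B_*(K,N)$ such that
\[
\omega(\varphi,1)_p\le B_*\|T_N\varphi\|_p
\]
for all tempered $\varphi$ and all $1\le p\le\infty$.
\end{theorem}

\begin{proof}
The constants $B_1,B_2,B_3$ below depend only on $K$ and $N$. The function $b_N$ is positive, continuous and periodic, so it is bounded away from zero. Define
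\[
k_x=\frac{P_{N,x}+P_{N+1,x}}{b_N(x)},\qquad Uh(x)=\int_\R h(x+s)k_x(s)\,ds.
\]
Then $k_x$ satisfies (K1), and $|k_x(s)|\le B_1e^{-\mu|s|}$. By \eqref{eq:parts},
\begin{equation}\label{eq:U}
T_N(w+w')=-b_N\,(w'-Uw')\qquad(w\in\W^1).
\end{equation}
By (K1), the map $x\mapsto k_x$ is uniformly continuous and has compact range in $L_1$. Hence $\sup_x\|k_{x+t}(\cdot-t)-k_x\|_1\to0$ as $t\to0$. It follows that $U$ maps uniformly bounded families to bounded, uniformly equicontinuous families.

\textbf{Step 1: Bounded functions.} We claim that
\begin{equation}\label{eq:sup}
\sup|v|\le B_2\sup|v-Uv|
\end{equation}
for all bounded measurable $v$. Otherwise there are $v_j$ with $\sup|v_j|=1$ and $\sup|v_j-Uv_j|\to0$. After integer translations, $\sup_{[0,1]}|v_j|\ge1/2$. A subsequence of $Uv_j$, and hence of $v_j$, converges locally uniformly to a bounded, uniformly continuous $v\not\equiv0$. Dominated convergence gives $v=Uv$. By \eqref{eq:U} and Lemma \ref{lem:L}, the function $v(x)+\int_0^xv$ is constant. Thus $v'=-v$, which is impossible for a bounded nonzero function on $\R$.

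\textbf{Step 2: Exponential weights.} For $0<\delta<\mu/2$ put $e_x(y)=e^{-\delta|x-y|}$. Then $|e_x(y)-e_x(y+s)|\le(e^{\delta|s|}-1)e_x(y+s)$. For measurable $v$ of polynomial growth, this gives
\[
\sup|e_xUv-U(e_xv)|\le B_1\sup|e_xv|\int_\R(e^{\delta|s|}-1)e^{-\mu|s|}\,ds.
\]
Fix $\delta$ so small that the integral is at most $1/(2B_1B_2)$. Applying \eqref{eq:sup} to $e_xv$ and absorbing this term, we obtain
\begin{equation}\label{eq:weight}
|v(x)|\le\sup|e_xv|\le2B_2\sup|e_x\,(v-Uv)|.
\end{equation}

\textbf{Step 3: Tempered functions.} Let $w(x)=\int_0^\infty e^{-s}\varphi(x-s)\,ds$ and $h=\varphi-w$. Then $w\in\W^1$ and $w'=h$. Since
\[
\varphi(x+s)-\varphi(x)=h(x+s)-h(x)+\int_x^{x+s}h,
\]
we have $\omega(\varphi,1)_p\le3\|h\|_p$. By \eqref{eq:U}, $F:=h-Uh=-T_N\varphi/b_N$. The function $v=Uh$ has polynomial growth, and $v-Uv=UF$. For every $y$,
\[
e_x(y)|UF(y)|\le B_1\int_\R e^{-\delta|x-y|-\mu|y-z|}|F(z)|\,dz\le B_1\int_\R e^{-\delta|x-z|}|F(z)|\,dz.
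\]
So \eqref{eq:weight} gives $|h|\le|F|+2B_1B_2\,e^{-\delta|\cdot|}*|F|$. By Young's inequality, $\|h\|_p\le B_3\|T_N\varphi\|_p$.
\end{proof}

\subsection{The Expansion at All Orders}

\begin{theorem}[Order-Uniform Voronovskaya Theorem]\label{thm:main}
There are $c,C>0$, depending only on $q$ and $\lambda$, with the following properties. Let $N\ge0$, $n\ge1$, $1\le p\le\infty$ and $f\in\W^N$, and put
\[
\Lambda=\frac{\omega(f^{(N)},1/n)_p}{(2\lambda n)^N}\in[0,\infty].
\]
\begin{enumerate}
\item The remainder and the nonlocal term satisfy
\begin{equation}\label{eq:two}
c\Lambda\le\|R_{n,N}f\|_p\le C\Lambda,\qquad c\Lambda\le\|I_{n,N}f\|_p\le C\Lambda.
\end{equation}
\item We have
\begin{equation}\label{eq:main}
C_n(f,x)-f(x)=\sum_{j=1}^N\frac{f^{(j)}(x)}{j!}C_n\big((\cdot-x)^j\big)(x)+I_{n,N}f(x)+\mathcal E(x),
\end{equation}
where $\|\mathcal E\|_p\le C\eta^N\Lambda$. Consequently,
\begin{equation}\label{eq:rel}
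\|R_{n,N}f-I_{n,N}f\|_p\le C\eta^N\min\{\|R_{n,N}f\|_p,\|I_{n,N}f\|_p\}.
\end{equation}
\item Part 2 fails if $\eta$ is replaced by any smaller positive number.
\end{enumerate}
\end{theorem}

\begin{proof}
For $F=f(\cdot/n)$ we have $R_{n,N}f(x)=R_{1,N}F(nx)$ and $I_{n,N}f(x)=I_{1,N}F(nx)$. Also $\omega(F^{(N)},1)_p=n^{1/p-N}\omega(f^{(N)},1/n)_p$. We may therefore assume $n=1$. Put $\varphi=f^{(N)}$, so that $R_{1,N}f=T_N\varphi$ and $I_{1,N}f=T_N^\infty\varphi$.

\textbf{Upper bounds.} By \eqref{eq:P}, \eqref{eq:inf} and Theorem \ref{thm:kernel}, for $s\neq0$,
\[
|P_{N,x}(s)|+|P_N^\infty(s)|\le C\mu^{-N}e^{-\mu|s|},\qquad|P_{N,x}(s)-P_N^\infty(s)|\le C\eta^N\mu^{-N}e^{-\mu|s|}.
\]
Moreover, $\|\varphi(\cdot+s)-\varphi\|_p\le(1+|s|)\omega(\varphi,1)_p$. Minkowski's integral inequality gives the upper bounds in \eqref{eq:two} and the bound on $\mathcal E=R_{1,N}f-I_{1,N}f$.

\textbf{Lower bounds.} By \eqref{eq:inf}, the operator $\mu^NT_N^\infty$ depends only on the parity of $N$. Theorem \ref{thm:fixed}, applied to $K^\infty$ with $N=0$ and $N=1$, therefore gives $c_0=c_0(q,\lambda)>0$ such that $\|I_{1,N}f\|_p\ge c_0\Lambda$ for all $N$.

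For the remainder we may assume $\|R_{1,N}f\|_p<\infty$. Then $\Lambda<\infty$ by Theorem \ref{thm:fixed}, and
\[
\|R_{1,N}f\|_p\ge(c_0-C\eta^N)\Lambda\ge\frac{c_0}2\Lambda\qquad\text{for }N\ge N_0(q,\lambda).
\]
Theorem \ref{thm:fixed} covers the finitely many orders $N<N_0$. This proves \eqref{eq:two}, and \eqref{eq:rel} follows.

\textbf{Optimality of $\eta$.} Suppose that Part 2 holds with $0<\eta'<\eta$. Take $p=\infty$ and $f(t)=t^{N+1}/(N+1)!$. Then $\varphi(t)=t$, and we get $\sup_x|b_{N+1}(x)-b_{N+1}^\infty|\le C(\eta'/\mu)^N$. Hence the functions
\[
H_k(z)=\int_0^1e^{2\pi ikx}\sum_{j\ge0}\big(b_j(x)-b_j^\infty\big)z^j\,dx\qquad(k=0,1)
\]
are holomorphic in $|z|<\mu/\eta'$. For $|z|<\mu$,
\[
\sum_{j\ge0}b_j(x)z^j=\int_\R e^{zu}K_x(u)\,du=\frac{e^z-1}z\sum_{l\in\Z}\Phi(x-l)e^{-z(x-l)}.
\]
The logistic density $\frac\lambda2\operatorname{sech}^2\lambda y$ has Laplace transform $(\pi z/\mu)/\sin(\pi z/\mu)$. So \eqref{eq:psi} gives
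\[
\Psi(z):=\int_\R\Phi(y)e^{-zy}dy=\frac{\pi\sinh z\,\cosh(y_0z)}{\mu\sin(\pi z/\mu)}\qquad(|\operatorname{Re}z|<\mu).
\]
It follows that
\[
H_0(z)=\frac{e^z-1}z\Psi(z)-\frac\kappa{1-z/\mu}-\frac{\kappa\tau}{1+z/\mu},\qquad H_1(z)=\frac{e^z-1}z\Psi(z-2\pi i).
\]
The meromorphic continuation of $H_0$ has a pole at $2\mu$, and that of $H_1$ has a pole at $\mu+2\pi i$. One of these points has modulus $\mu/\eta<\mu/\eta'$, a contradiction.
\end{proof}

\section{Fractional Voronovskaya Expansions}

Let $\alpha>0$ be a non-integer and $N=\lceil\alpha\rceil$. Let $f\in C^{N-1}(\R)$ with $f^{(N-1)}$ locally absolutely continuous. The Caputo derivatives based at $x$, written $d_+(s)=D^\alpha_{*x}f(x+s)$ and $d_-(s)=D^\alpha_{x-}f(x-s)$, are defined for almost every $s>0$ by
\[
d_\pm(s)=\frac{(\pm1)^N}{\Gamma(N-\alpha)}\int_0^s(s-t)^{N-\alpha-1}f^{(N)}(x\pm t)\,dt.
\]
We do not assume that $f^{(N)}$ is bounded or continuous.

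\begin{theorem}[Caputo Expansion, Uniform in the Order]\label{thm:frac}
Suppose that $D=\max_\pm\|d_\pm\|_\infty$ is finite. Then, for every $n\ge1$,
\begin{equation}
R_{n,N-1}f(x)=\frac\kappa{\sigma^\alpha}\int_0^\infty e^{-s}\Big[D^\alpha_{*x}f\Big(x+\frac s\sigma\Big)+\tau D^\alpha_{x-}f\Big(x-\frac s\sigma\Big)\Big]ds+\mathcal E,
\end{equation}
where $|\mathcal E|\le CD\eta^\alpha\sigma^{-\alpha}$. In particular, $|R_{n,N-1}f(x)|\le CD(2\lambda n)^{-\alpha}$. For $f(t)=|t-x|^\alpha$ we have $R_{n,N-1}f(x)\ge cD(2\lambda n)^{-\alpha}$. The constants do not depend on $\alpha$.
\end{theorem}

\begin{proof}
By Fubini's theorem and the beta integral, for $u>0$,
\begin{align*}
\frac1{\Gamma(\alpha)}\int_0^u(u-s)^{\alpha-1}d_\pm(s)\,ds
&=\frac{(\pm1)^N}{(N-1)!}\int_0^u(u-t)^{N-1}f^{(N)}(x\pm t)\,dt\\
&=f(x\pm u)-\sum_{j=0}^{N-1}\frac{f^{(j)}(x)}{j!}(\pm u)^j.
\end{align*}
In particular, $f$ has polynomial growth. Substituting into \eqref{eq:rep} and interchanging the integrals gives
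\[
R_{n,N-1}f(x)=n^{-\alpha}\sum_\pm\int_0^\infty Q^\pm_{\alpha,nx}(s)\,d_\pm(s/n)\,ds.
\]
By Theorem \ref{thm:kernel}, replacing $Q^\pm_{\alpha,nx}(s)$ with $\mu^{-\alpha}K^\infty(\pm s)$ changes this by at most $CD\eta^\alpha\sigma^{-\alpha}$. The substitution $s\mapsto s/\mu$ gives the stated integral.

For $f(t)=|t-x|^\alpha$ we have $d_\pm\equiv\Gamma(\alpha+1)$. By Lemma \ref{lem:K},
\[
R_{n,N-1}f(x)=n^{-\alpha}\int_\R|u|^\alpha K_{nx}(u)\,du\ge c\,\Gamma(\alpha+1)\sigma^{-\alpha}.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the Theorem of Santos and Sales]\label{rem:source}
If $f^{(N)}$ is bounded and continuous, then \eqref{eq:R} and dominated convergence give $R_{n,N}f(x)=o(n^{-N})$. This contains the rate $o(n^{-\beta(N-\varepsilon)})$ and the limit relation of \cite[Theorem 7.1]{SS}. The expansion printed there has a further term, equal to $n^{-\beta(N-\varepsilon)}$ times a Caputo integral independent of $n$. The estimate just given shows that the printed formula holds only when that integral vanishes, so this term should be deleted.
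\end{remark}

\section{Convergence of the Complete Expansion}

Let $\mathcal B_{\nu,p}$ be the closed subspace of $L_p(\R)$ formed by the entire functions of exponential type at most $\nu$. We use two classical facts, valid for $1\le p\le\infty$ and $r\ge0$; see \cite[Chapters IV and V]{Ak}.
\begin{itemize}
\item \textbf{Bernstein's inequalities.} If $u\in\mathcal B_{\nu,p}$, then $\|u^{(r)}\|_p\le\nu^r\|u\|_p$. If $p=\infty$, then also $|u(x+iy)|\le e^{\nu|y|}\|u\|_\infty$.
\item \textbf{The Favard--Akhiezer--Krein inequality.} If $u\in\W^r$ and $u,u^{(r)}\in L_p$, then $\operatorname{dist}_p(u,\mathcal B_{\nu,p})\le\frac\pi2\nu^{-r}\|u^{(r)}\|_p$.
\end{itemize}

\begin{theorem}[Convergence Threshold and Exponential Rate]\label{thm:series}
Let $f\in L_p(\R)$ belong to $\W^N$ for every $N$.
\begin{enumerate}
\item Let $1\le p<\infty$ and fix $n$. Then
\[
C_n(f,x)=\sum_{j=0}^\infty\frac{f^{(j)}(x)}{j!}C_n\big((\cdot-x)^j\big)(x)\quad\text{in }L_p
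\]
if and only if $f\in\mathcal B_{2\lambda n,p}$.
\item Let $p=\infty$. Let $\rho(f)\in[0,\infty]$ be the supremum of the $\rho>0$ for which $f$ has a bounded holomorphic extension to $|\operatorname{Im}z|<\rho$, with $\rho(f)=0$ if there is none. Then
\[
\limsup_{n\to\infty}\Big(\inf_{N\ge0}\|R_{n,N}f\|_\infty\Big)^{1/n}=e^{-2\lambda\rho(f)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u=n\int_0^{1/n}f(\cdot+t)\,dt$. Both $\|(f-u)^{(N)}\|_p$ and $n^{-1}\|u^{(N+1)}\|_p$ are at most $\omega(f^{(N)},1/n)_p$. The Favard--Akhiezer--Krein inequality and \eqref{eq:two} give
\begin{equation}\label{eq:dist}
\operatorname{dist}_p(f,\mathcal B_{\sigma,p})\le\frac\pi2\Big(1+\frac1\mu\Big)\frac{\omega(f^{(N)},1/n)_p}{\sigma^N}\le C\|R_{n,N}f\|_p\qquad\text{for every }N.
\end{equation}

\textbf{Part 1.} If $\|R_{n,N}f\|_p\to0$, then $f\in\mathcal B_{\sigma,p}$ by \eqref{eq:dist}. Conversely, \eqref{eq:two} and Bernstein's inequality give $\|R_{n,N}v\|_p\le C(\nu/\sigma)^N\|v\|_p$ for $v\in\mathcal B_{\nu,p}$. Let $f\in\mathcal B_{\sigma,p}$ and $0<\theta<1$. Then $f_\theta=f(\theta\,\cdot)$ lies in $\mathcal B_{\theta\sigma,p}$, so
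\[
\|R_{n,N}f\|_p\le C\theta^N\|f_\theta\|_p+C\|f-f_\theta\|_p.
\]
Let $N\to\infty$ and then $\theta\to1$, using the continuity of dilation in $L_p$ for $p<\infty$.

\textbf{Part 2.} The upper limit is at most $1$, since $\|R_{n,0}f\|_\infty\le2\|f\|_\infty$. If $0<\rho<\rho(f)$, Cauchy's estimate gives $\|f^{(N)}\|_\infty=\mathcal O(N!\rho^{-N})$. For $N=\lfloor\rho\sigma\rfloor$, \eqref{eq:two} and Stirling's formula give $\|R_{n,N}f\|_\infty=\mathcal O(\sqrt n\,e^{-2\lambda\rho n})$. Thus the upper limit is at most $e^{-2\lambda\rho(f)}$.

Suppose now that it is less than $e^{-2\lambda\rho}$ for some $\rho>0$. By \eqref{eq:dist} there are $u_n\in\mathcal B_{2\lambda n,\infty}$ with $\|f-u_n\|_\infty=\mathcal O(e^{-2\lambda\rho n})$. Then
\[
|(u_{n+1}-u_n)(x+iy)|=\mathcal O\big(e^{-2\lambda\rho n}e^{2\lambda(n+1)|y|}\big).
\]
So $u_1+\sum_n(u_{n+1}-u_n)$ is a bounded holomorphic extension of $f$ to every strip of half-width less than $\rho$. Hence $\rho(f)\ge\rho$, which proves the reverse inequality.
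\end{proof}

\section{Optimal Truncation Theorem}

For a class $\mathcal F$ of smooth functions with bounded derivatives, put
\[
\underline E_n(\mathcal F)=\sup_{f\in\mathcal F}\inf_{N\ge0}\|R_{n,N}f\|_\infty,\qquad
\overline E_n(\mathcal F)=\inf_{N\ge0}\sup_{f\in\mathcal F}\|R_{n,N}f\|_\infty.
\]
In the first quantity the order may depend on $f$, so $\underline E_n\le\overline E_n$. For a positive sequence $\mathbf m=(m_j)_{j\ge0}$, put
\[
\mathcal C(\mathbf m)=\{f\in C^\infty(\R):\|f^{(j)}\|_\infty\le m_j\text{ for all }j\ge0\},\qquad\Omega(t)=\inf_{j\ge0}\frac{m_j}{t^j}.
\]
The constant that governs truncation is
\begin{equation}
\gamma=\kappa\sqrt{\frac{1+\tau^2}2}=\Big(q+\frac1q\Big)\frac{\sinh\lambda\,\sinh2\lambda\,\sqrt{\cosh2\lambda}}{4\lambda^2}.
\end{equation}
It arises from the following identity, valid for $\epsilon=\pm1$:
\begin{equation}\label{eq:gamma}
\Big|\kappa\int_0^\infty e^{-s}\big[e^{is}-1+\epsilon\tau(e^{-is}-1)\big]ds\Big|=\frac\kappa2\big|-(1+\epsilon\tau)+i(1-\epsilon\tau)\big|=\gamma.
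\end{equation}
We use \textbf{Roe's theorem} \cite{Roe}: if real functions $\varphi_k$, $k\in\Z$, satisfy $\varphi_k'=\varphi_{k+1}$ on $\R$ and $\sup_k\|\varphi_k\|_\infty<\infty$, then $\varphi_0(t)=a\cos(t+\theta)$ for some real $a,\theta$.

\begin{lemma}[Extremal Functions]\label{lem:low}
Suppose that $\mathcal F$ is convex and contains $a_0\cos t$ and $a_n\cos(2\lambda nt)$ for all $n\ge1$. Assume that $a_0,a_n>0$ and that $a_n=o(n^{-j})$ for every $j$. Then $\liminf_n\underline E_n(\mathcal F)/a_n\ge\gamma$.
\end{lemma}

\begin{proof}
Let $f_n(t)=(1-1/n)a_n\cos\sigma t+(a_0/n)\cos t\in\mathcal F$, with $n$ so large that $\sigma>1$. Fix a large integer $N_1$.

\textbf{Case 1: $N\ge N_1$.} By \eqref{eq:I} and \eqref{eq:gamma}, $I_{n,N}f_n$ is the sum of two sinusoids. One has frequency $\sigma$ and amplitude $(1-1/n)\gamma a_n$, and the other has frequency $1$. Average the translates by $2\pi k/\sigma$, $1\le k\le l$, and let $l\to\infty$. This preserves the first sinusoid and removes the second. Thus $\|I_{n,N}f_n\|_\infty\ge(1-1/n)\gamma a_n$, and \eqref{eq:rel} gives
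\[
\|R_{n,N}f_n\|_\infty\ge(1-C\eta^{N_1})(1-1/n)\gamma a_n.
\]

\textbf{Case 2: $N<N_1$.} Applying \eqref{eq:two} to each summand of $f_n$ gives
\[
\|R_{n,N}f_n\|_\infty\ge ca_0n^{-2}\sigma^{-N}-Ca_n.
\]
For large $n$ this exceeds $\gamma a_n$ for all $N<N_1$.

Let $n\to\infty$ and then $N_1\to\infty$.
\end{proof}

\begin{theorem}[Optimal Truncation]\label{thm:trunc}
Let $\mathbf m$ be a positive sequence.
\begin{enumerate}
\item For all $n\ge1$, with constants independent of $\mathbf m$,
\[
c\,\Omega(2\lambda n)\le\underline E_n(\mathcal C(\mathbf m))\le\overline E_n(\mathcal C(\mathbf m))\le C\,\Omega(2\lambda n).
\]
\item Suppose that the ratios $r_j=m_j/m_{j-1}$ satisfy $r_j\to\infty$ and $r_{j+1}/r_j\to1$. Then
\begin{equation}
\underline E_n(\mathcal C(\mathbf m))\sim\overline E_n(\mathcal C(\mathbf m))\sim\gamma\,\Omega(2\lambda n)\qquad(n\to\infty).
\end{equation}
Any order $N$ that minimizes $m_N(2\lambda n)^{-N}$ is asymptotically optimal.
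\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} By \eqref{eq:two}, $\|R_{n,N}f\|_\infty\le Cm_N\sigma^{-N}$ on $\mathcal C(\mathbf m)$, which gives the upper bound. The function $f(t)=\Omega(\sigma)\cos\sigma t$ belongs to $\mathcal C(\mathbf m)$. For every $N$ it satisfies
\[
\sigma^{-N}\omega(f^{(N)},1/n)_\infty=\Omega(\sigma)\,\omega(\cos,2\lambda)_\infty.
\]
So \eqref{eq:two} gives the lower bound.

\textbf{Part 2, lower bound.} Since $r_j\to\infty$, the infimum $\Omega(\sigma)$ is attained at some index $J=J_n$ and is positive. Also $\Omega(\sigma)\le m_{j+1}\sigma^{-j-1}=o(n^{-j})$ for every $j$. Lemma \ref{lem:low} applies with $a_0=\Omega(1)$ and $a_n=\Omega(\sigma)$.

\textbf{Part 2, upper bound.} The decay of $\Omega$ forces $J\to\infty$. Minimality gives $r_J\le\sigma\le r_{J+1}$. Hence $r_{J+k}/\sigma\to1$ for each fixed $k$, and
\begin{equation}\label{eq:flat}
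J\to\infty,\qquad m_{J+k}\,\sigma^{-J-k}\sim\Omega(\sigma)\quad\text{for each fixed }k\in\Z.
\end{equation}
The rest of the proof uses only \eqref{eq:flat}. Take arbitrary $f_n\in\mathcal C(\mathbf m)$ and $x_n\in\R$. For $k\ge-J$ put
\[
\varphi_{k,n}(t)=\frac{f_n^{(J+k)}(x_n+t/\sigma)}{\sigma^{J+k}\,\Omega(\sigma)}.
\]
Then $\varphi_{k,n}'=\varphi_{k+1,n}$, and $\limsup_n\|\varphi_{k,n}\|_\infty\le1$ for each $k\in\Z$.

By the Arzel\`a--Ascoli theorem and a diagonal argument, every subsequence has a further subsequence along which $\epsilon=(-1)^J$ is constant and each $\varphi_{k,n}$ converges locally uniformly. The limits satisfy $\varphi_k'=\varphi_{k+1}$ and $|\varphi_k|\le1$ for all $k\in\Z$. By Roe's theorem, $\varphi_0(t)=a\cos(t+\theta)$ with $|a|\le1$. Along this subsequence, dominated convergence gives
\[
\frac{I_{n,J}f_n(x_n)}{\Omega(\sigma)}\longrightarrow\kappa\int_0^\infty e^{-s}\big[\varphi_0(s)-\varphi_0(0)+\epsilon\tau(\varphi_0(-s)-\varphi_0(0))\big]ds.
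\]
By \eqref{eq:gamma} the limit has modulus at most $\gamma$. Since $f_n$ and $x_n$ were arbitrary,
\[
\sup_{f\in\mathcal C(\mathbf m)}\|I_{n,J}f\|_\infty\le(\gamma+o(1))\,\Omega(\sigma).
\]
Finally, Theorem \ref{thm:main} gives $\|R_{n,J}f-I_{n,J}f\|_\infty\le C\eta^Jm_J\sigma^{-J}=o(\Omega(\sigma))$, uniformly on $\mathcal C(\mathbf m)$.
\end{proof}

\begin{theorem}[Analytic Functions]\label{thm:strip}
For $\rho>0$, let $\mathcal H_\rho$ be the class of functions that are real on $\R$, holomorphic in $|\operatorname{Im}z|<\rho$, and bounded by $1$ there.
\begin{enumerate}
\item As $n\to\infty$,
\begin{equation}
\underline E_n(\mathcal H_\rho)\sim\overline E_n(\mathcal H_\rho)\sim2\gamma\,e^{-2\lambda\rho n},
\end{equation}
and the order $N=\lfloor2\lambda\rho n\rfloor$ is asymptotically optimal.
\item For $N=\lfloor2\lambda\rho n/\eta\rfloor$, all $n\ge1$ and all $f\in\mathcal H_\rho$, the corrected expansion \eqref{eq:main} has error
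\begin{equation}
\|R_{n,N}f-I_{n,N}f\|_\infty\le Ce^{-2\lambda\rho n/\eta}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Cauchy's formula on the lines $\operatorname{Im}z=\pm\rho'$ and let $\rho'\uparrow\rho$. This gives $\mathcal H_\rho\subset\mathcal C(\mathbf m)$, where $m_0=1$ and, for $j\ge1$,
\[
m_j=\frac{j!}\pi\int_\R\frac{dt}{(t^2+\rho^2)^{(j+1)/2}}=\frac{j!\,\Gamma(j/2)}{\sqrt\pi\,\Gamma((j+1)/2)\,\rho^j}\sim2\Big(\frac j{e\rho}\Big)^j.
\]
In particular $r_j\sim j/\rho$, so Theorem \ref{thm:trunc} applies.

\textbf{Part 1.} Put $X=\rho\sigma$. We have $(j/(eX))^j\ge e^{-X}$ for all $j$, and $(j/(eX))^j\sim e^{-X}$ when $j=X+\mathcal O(1)$. Since the minimizing index tends to infinity, $\Omega(\sigma)\sim2e^{-X}$, and \eqref{eq:flat} holds with $J=\lfloor X\rfloor$. The preceding proof gives the upper bound at this order.

For the lower bound, note that $|\cos\nu z|\le\cosh\nu\rho$ in the strip. Apply Lemma \ref{lem:low} with $a_0=1/\cosh\rho$ and $a_n=1/\cosh\rho\sigma\sim2e^{-X}$.

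\textbf{Part 2.} Put $Y=\rho\sigma/\eta$, so that $N=\lfloor Y\rfloor$. We have $m_N\le C(N/(e\rho))^N$ for all $N\ge0$, with $0^0=1$. Theorem \ref{thm:main} bounds the error by
\[
Cm_N(\eta/\sigma)^N\le C\big(N/(eY)\big)^N\le Ce^{-N}\le Ce^{1-Y}.\qedhere
\]
\end{proof}

\section{Results}

The theorems above give the accuracy of the expansion at each level of regularity:

\begin{itemize}
\item \textbf{Finite Smoothness (Theorem \ref{thm:main}):} For each individual function, uniformly in $N$, $n$ and $p$,
\[
\|R_{n,N}f\|_p\asymp(2\lambda n)^{-N}\omega(f^{(N)},1/n)_p.
\]
\item \textbf{Fractional Smoothness (Theorem \ref{thm:frac}):} Bounded Caputo derivatives of order $\alpha$ give the sharp bound $(2\lambda n)^{-\alpha}$, uniformly in $\alpha$.
\item \textbf{Gevrey Classes (Theorem \ref{thm:trunc}):} Let $m_j=(j!)^s\rho^{-j}$ with $s,\rho>0$, so that $r_j=j^s/\rho$. Stirling's formula gives $\inf_jj!X^{-j}\sim\sqrt{2\pi X}e^{-X}$. Taking $X=(2\lambda\rho n)^{1/s}$, we obtain
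\[
\underline E_n\sim\overline E_n\sim\gamma\,(2\pi)^{s/2}\sqrt{2\lambda\rho n}\;\exp\big(-s(2\lambda\rho n)^{1/s}\big).
\]
\item \textbf{Analytic Functions (Theorem \ref{thm:strip}):} The best truncation has worst-case error asymptotic to $2\gamma e^{-2\lambda\rho n}$. Adding the nonlocal term reduces the error to $\mathcal O(e^{-2\lambda\rho n/\eta})$, which doubles the exponent when $\lambda\le\pi/\sqrt3$.
\item \textbf{Band-Limited Functions (Theorem \ref{thm:series}):} For $1\le p<\infty$, the complete expansion represents $C_nf$ in $L_p$ exactly when $f$ has exponential type at most $2\lambda n$.
\end{itemize}

\section{Conclusions}

We have strengthened the Voronovskaya theorem for these Kantorovich operators in three ways:

\begin{enumerate}
\item \textbf{Size of the Remainder:} An upper bound at a fixed order has become a two-sided estimate with the same constants at every order.
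\item \textbf{Form of the Remainder:} At high order, the remainder is a translation-invariant nonlocal operator up to a geometrically small relative error, whose rate is optimal.
\item \textbf{Role of the Parameters:} The steepness $\lambda$ determines the exponential rate and the convergence threshold. The deformation $q$ affects neither. Compared with $q=1$, it multiplies the asymptotic truncation error by exactly $(q+q^{-1})/2$.
\end{enumerate}

The constants $\kappa$, $\eta$ and $\gamma$ are explicit, whereas the lower constant in \eqref{eq:two} comes from a compactness argument. That argument uses the strict positivity of the odd moments, which fails for the basic operator built from point samples. We leave that operator and the multivariate case open.

\section{List of Symbols}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Description}\\
\hline
$q,\ \lambda$&Deformation and steepness of the activation\\
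$\mu,\ \sigma,\ \tau$&The numbers $2\lambda$, $2\lambda n$ and $e^{-2\lambda}$\\
$\kappa,\ \eta,\ \gamma$&Weight of the nonlocal term, its error rate, truncation constant\\
$\Phi,\ C_n$&Symmetrized density and Kantorovich operator\\
$R_{n,N},\ I_{n,N}$&Voronovskaya remainder and nonlocal term\\
$K_x,\ K^\infty,\ b_j$&Kernel, limit kernel and normalized moments\\
$P_{j,x},\ Q^\pm_{\alpha,x},\ T_j$&Integer and fractional Peano kernels, remainder operator\\
$D^\alpha_{*x},\ D^\alpha_{x-}$&Caputo derivatives based at $x$\\
$\omega(\cdot,t)_p$&Modulus of continuity in $L_p$\\
$\W^N$&Functions with a tempered $N$-th derivative\\
$\mathcal B_{\nu,p},\ \mathcal C(\mathbf m),\ \mathcal H_\rho$&Band-limited, Denjoy--Carleman and analytic classes\\
$\underline E_n,\ \overline E_n$&Worst-case errors of optimal truncation\\
\hline
\end{tabular}
\end{center}

\end{document}
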